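# Modular Perceptron Networks for Non-Linearity Recovering: Optimum Rates and Minimum Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** *The paper concerns the recovery of a non-linear characteristic from N noisy measurements by a network which sees its scalar input only through K perceptrons, with thresholds set before training. The input is i.i.d. with a density bounded away from zero and infinity, and the noise is white with finite variance. The Haar network of Hasiewicz uses about $N^{1/3}$ perceptrons, and its guaranteed rate does not improve beyond $N^{-1/3}$ as the number of derivatives grows. We show that one extra random threshold per bin and a new output layer give the optimum rate $N^{-p/(2p+1)}$ for every known smoothness $p\ge1$. The training rule is unchanged, and the density need not be smooth. More generally, for Hölder classes of characteristics and densities, the minimax pointwise error is found up to constants for all N and K, both for deterministic and for random thresholds. The lower bounds use Gaussian noise and cover every training rule. For $p\ge1$ and merely bounded densities, the least number of perceptrons giving the optimum rate is of order $N^{p/(2p+1)}$ with deterministic thresholds and $N^{1/3}$ with random ones.*

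**Keywords:** Modular networks, Non-linearity recovering, Random thresholds, Minimax rates.

## 1. INTRODUCTION

A network whose first layer consists of step-activation perceptrons is easy to build and to train. The thresholds cut the input range into cells, and in one pass over the data each cell counts its inputs and adds up the corresponding outputs. The position of an input inside its cell is lost. It is therefore natural to ask how many perceptrons are needed for a given accuracy.

Hasiewicz (2000) studied this question for the dyadic grid of the Haar approximation. His main result (Theorem 2 there) gives the pointwise rate $N^{-\rho/(2\rho+1)}$ in probability with about $N^{1/(2\rho+1)}$ perceptrons. Apart from the locally constant case, $\rho\le1$ is the smaller of the Lipschitz exponents of the characteristic and of the input density. For differentiable functions the size is thus $N^{1/3}$ and the rate is $N^{-1/3}$. This falls short of the optimum rate $N^{-p/(2p+1)}$ for smoothness $p>1$ (Stone, 1980), and Hasiewicz attributes the loss to the perceptron architecture.

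Related work can be divided into three groups:

1. Local means on one partition (Györfi *et al.*, 2002; Śliwiński *et al.*, 2013; Bettinger *et al.*, 2026);
2. Averages over many random partitions (Arlot and Genuer, 2014; Mourtada *et al.*, 2020; Cattaneo *et al.*, 2023);
3. Local polynomial and kernel methods and their binned versions (Stone, 1980; Fan and Marron, 1994; Hall and Wand, 1996).

The first group shows that smoothness of the density is unnecessary for $p\le1$, but does not pass $N^{-1/3}$. The second reaches faster rates under smoothness conditions on the density. In the third, local polynomials attain the optimum rate for rough densities, but they use the exact inputs. Rounding the inputs to a grid of $K$ points changes a Lipschitz characteristic by $O(1/K)$, so for $p\ge1$ the optimum rate survives rounding when $K$ is of order $N^{p/(2p+1)}$. The obstacle to using fewer cells is the unknown input distribution inside each cell. It is familiar from regression with interval data (Manski and Tamer, 2002).

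In this paper we show that order $N^{1/3}$ perceptrons suffice for every $p\ge1$ and every density bounded away from zero and infinity, if half of the thresholds are drawn at random. We then find the minimax error over Hölder classes for every sample size and network size, optimized over all threshold positions chosen before training and over all training rules. We know of no earlier determination of this error.

Several tools are borrowed. The modules apply randomized quadrature with separation of the main part (Bakhvalov, 1959; Haber, 1966) to the input distribution function. The simplest module is a dithered quantizer (Gray and Stockham, 1993) whose dither is drawn once and then frozen. The lower bounds combine the van Trees inequality (Gill and Levit, 1995) with moment matching for Gaussian mixtures (cf. Lepski *et al.*, 1999).

Section 2 states the problem, and Section 3 introduces the approximation used by the modules. The network and its error bound are given in Section 4. Section 5 contains the minimax theorem, and Section 6 derives the minimum network sizes. Conclusions are in Section 7, and the lower bounds are proved in the Appendices.

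## 2. NON-LINEARITY RECOVERING PROBLEM

The characteristic $R$ is to be recovered on $[0,1)$ from the system

$$y_k=R(x_k)+z_k,\qquad k=1,\dots,N. \tag{2.1}$$

**Assumption 1:** The inputs are i.i.d. with an unknown density $f$. On $[0,1)$ we have $\delta\le f\le M_f$, where $0<\delta<1<M_f$.

**Assumption 2:** The variables $z_k$ are uncorrelated, with zero mean and variance at most $\sigma^2$, where $\sigma>0$. The noise process is independent of the input process.

**Assumption 3:** On $[0,1)$ we have $|R|\le M_R$, where $M_R>0$ is known.

For $\alpha>0$ and $j=\lceil\alpha\rceil-1$, let $[g]_\alpha$ be the Hölder constant of $g^{(j)}$ on $[0,1)$ with exponent $\alpha-j$. Then $g$ differs from its Taylor polynomial of degree $j$ at $x_0$ by at most $[g]_\alpha|x-x_0|^\alpha$. Fix $L_R,L_f>0$ and define the following classes.

- For $p>0$, $\mathcal R_p$ consists of the characteristics satisfying Assumption 3 and $[R]_p\le L_R$.
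- $\mathcal F_0$ consists of all densities satisfying Assumption 1.
- For $q>0$, $\mathcal F_q$ consists of the members of $\mathcal F_0$ with $[f]_q\le L_f$.

Throughout,

$$\beta=\frac{p}{2p+1},\qquad s=q+1 .$$

Let $1(x)$ equal 1 for $x\ge0$ and 0 otherwise. A *network of complexity $K$* has the first layer $1(x-t)$, $t\in T\cup\{0,1\}$, where $T\subset(0,1)$ has at most $K$ points. These thresholds cut the line into cells, and $I(x)$ denotes the cell containing $x$. The network estimate $\hat R(x_0)$ may be any measurable function of $T$ and of the pairs $(I(x_k),y_k)$, $k\le N$.

We measure efficiency by

$$e(N,K)=\inf\ \sup\ \Big(E\big[\hat R(x_0)-R(x_0)\big]^2\Big)^{1/2}. \tag{2.2}$$

The supremum is over $R\in\mathcal R_p$, $f\in\mathcal F_q$, noises satisfying Assumption 2, and $x_0\in[0,1)$. The infimum is over estimates and thresholds. The same thresholds must serve all points $x_0$. There are three versions of (2.2):

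- $e_{\rm Haar}$, where $K=2^m$ and $T=\{j/K:0<j<K\}$;
- $e_{\rm det}$, where $T$ is any deterministic set;
- $e_{\rm ran}$, where $T$ is random and independent of the data, and the expectation includes $T$.

The letters $c,C$ denote positive constants which may change from line to line. They may depend on the class parameters, on $\sigma$, and on the numbers $\ell$ and $\nu$ introduced below, but not on $N$, $K$ or $x_0$. The sign $\asymp$ means equality up to such constants.

*Remark 1.* In a Hammerstein system, $y_k=\sum_{j\ge0}\lambda_jR(x_{k-j})+z_k$, with $\sum|\lambda_j|<\infty$ and $ER^2(x_1)<\infty$. Putting $\xi_k=R(x_k)-ER(x_k)$, we get

$$y_k=\bar R(x_k)+z_k+\sum_{j\ge1}\lambda_j\xi_{k-j},\qquad \bar R=\lambda_0R+ER(x_1)\sum_{j\ge1}\lambda_j \tag{2.3}$$

(Greblicki and Pawlak, 1986). Our upper bounds also hold for recovering $\bar R$; see Remark 3.

## 3. THE STAIRCASE APPROXIMATION

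The network cannot evaluate a polynomial at a training input. We therefore replace polynomials by step functions having nearly the same integral against the unknown density.

Let $r$ be the smallest power of two with $r\ge\max(q,1)$. Let $\Pi$ denote Lagrange interpolation at the nodes $0,1/r,\dots,1$. Consider an interval $J=[t,t+d)\subset[0,1)$ and a variable $U$ uniform on $[0,1]$. A switch $\chi$ selects the deterministic version ($\chi=0$) or the random version ($\chi=1$).

For $x=t+du\in J$ write $1_u(v)=1(u-v)$. Every polynomial $P$ satisfies

$$P(x)=P(t)+d\int_0^1P'(t+dv)\,1_u(v)\,\mathrm dv. \tag{3.1}$$

Define its staircase approximation by

$$SP(x)=P(t)+d\int_0^1P'(t+dv)\,(\Pi1_u)(v)\,\mathrm dv+\chi\, d\,P'(t+dU)\,(1_u-\Pi1_u)(U). \tag{3.2}$$

The map $S$ is linear. The function $SP$ depends on $x\in J$ only through perceptrons with the thresholds

$$t+dj/r\quad(j=0,\dots,r),\qquad\text{and, if }\chi=1,\quad t+dU. \tag{3.3}$$

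**LEMMA 1.** Let $f\in\mathcal F_q$ and $|P'|\le B$ on $J$. Then

$$|SP(x)-P(t)|+|SP(x)-P(x)|\le CBd,\qquad x\in J. \tag{3.4}$$

The quantity $\eta=\int_J(P-SP)f$ satisfies $|\eta|\le CBd^{s+1}$. If $\chi=1$, then also $E\eta=0$.

**PROOF.** The operator $\Pi$ is bounded in the supremum norm, which gives (3.4). Put

$$F(v)=\int_{t+dv}^{t+d}f,\qquad H(v)=P'(t+dv)\,(F-\Pi F)(v).$$

Subtracting (3.2) from (3.1) and integrating against $f$, we obtain

$$\eta=d\Big(\int_0^1H(v)\,\mathrm dv-\chi H(U)\Big).$$

This has zero mean for $\chi=1$. If $q>0$, then $F$ is within $L_fd^s$ of a polynomial of degree $\lceil q\rceil\le r$, and $\Pi$ reproduces that polynomial. If $q=0$, then $|F|\le M_fd$. In both cases $|F-\Pi F|\le Cd^s$, and the bound on $\eta$ follows. ∎

## 4. MODULAR NETWORK

### 4.1. Network Architecture

Choose an integer $M\ge1$ and a width $0<d\le1/M$. The network consists of $M$ modules working in parallel. Module $i$ serves the interval

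$$J_i=[t_i,t_i+d),\qquad t_i=i/M,\quad i=0,\dots,M-1,$$

and has the thresholds (3.3) with $t=t_i$ and $U=U_i$. The $U_i$ are independent and are drawn once, before training. The complexity is at most $(r+2)M$. If $d<1/M$, the measurements falling between the modules are ignored.

Training is the same as in the Haar network. Each cell $I$ accumulates two weights,

$$a_I=\sum_{k:\,x_k\in I}y_k,\qquad b_I=\#\{k:x_k\in I\}. \tag{4.1}$$

### 4.2. Network Estimate

Fix a degree $\ell\ge0$ and an integer $1\le n\le M$. Let $W=[t_W,t_W+h)\subset[0,1)$ be a union of $n$ consecutive intervals $[i/M,(i+1)/M)$ which contains $x_0$. Thus $h=n/M$. For $j=0,\dots,\ell$ put

$$Q_j(x)=\Big(\frac{x-t_W}{h}\Big)^j.$$

Let $\bar Q_j$ equal $Q_j(t_i)$ on each $J_i\subset W$ and zero elsewhere. Apply $S$ separately on each $J_i$, setting $SP=0$ outside the modules. Define a vector $\hat g$ and a matrix $\hat G$ by

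$$\hat g_j=\frac1{Nnd}\sum_{k=1}^N\bar Q_j(x_k)\,y_k,\qquad \hat G_{jl}=\frac1{Nnd}\sum_{k=1}^N\bar Q_j(x_k)\,SQ_l(x_k). \tag{4.2}$$

The functions $\bar Q_j$ and $SQ_l$ are constant on cells. Hence $\hat g$ is a linear combination of the weights $a_I$, and $\hat G$ is a linear combination of the weights $b_I$.

The network estimate $R_N(x_0)$ is the number

$$\sum_{l=0}^{\ell}(\hat G^{-1}\hat g)_l\,Q_l(x_0), \tag{4.3}$$

clipped to $[-M_R,M_R]$. It is set to zero when $\hat G$ is singular.

### 4.3. Accuracy

Let $P$ be any polynomial of degree at most $\ell$ with $P(x_0)=R(x_0)$, and put

$$\Delta=\sup_W|R-P|,\qquad B=\sup_W|P'|.$$

The error has three sources: the approximation of $R$ by $P$, the randomness of the data, and the replacement of $P$ by $SP$.

**THEOREM 1.** Let Assumptions 1–3 hold and let $f\in\mathcal F_q$, $q\ge0$. There is a constant $n_0$, equal to 1 for $\ell=0$, such that for all $N\ge1$, $n_0\le n\le M$ and $0<d\le1/M$,

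$$E\big[R_N(x_0)-R(x_0)\big]^2\le C\Big(\Delta^2+\frac{1+B^2}{Nnd}+\frac{B^2d^{2s}}{n^{\chi}}\Big). \tag{4.4}$$

**PROOF.** The error never exceeds $2M_R$, so we may assume $Nnd\ge1$. Conditional means and variances below are taken given the $U_i$, and sums over $i$ run over $J_i\subset W$.

*The matrix.* On $W$ we have $|Q_l'|\le\ell/h$, and $d/h\le1/n$. By (3.4), the conditional mean $G$ of $\hat G$ differs entrywise by at most $C\ell/n$ from

$$G^0_{jl}=\frac1{nd}\sum_iQ_j(t_i)Q_l(t_i)\int_{J_i}f .$$

For $n\ge\ell+1$ and every vector $\alpha$,

$$\alpha^{\mathsf T}G^0\alpha\ge\frac\delta n\sum_{i=0}^{n-1}\Big(\sum_l\alpha_l(i/n)^l\Big)^2\ge c_0|\alpha|^2 .$$

Here $c_0>0$ does not depend on $n$, because the middle form is positive definite for each such $n$ and has a positive definite limit. Choose $n_0$ so that the least singular value of $G$ is at least $c_0/2$ for $n\ge n_0$.

The summands of $\hat G$ are bounded, and each is non-zero with probability at most $M_fnd$. Its entries therefore have conditional variance at most $C/(Nnd)$. By Chebyshev's inequality, $\|\hat G^{-1}\|\le4/c_0$ outside an event of probability at most $C/(Nnd)$. That event contributes at most $C/(Nnd)$ to (4.4).

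*The residual.* Write $P=\sum_l\alpha_lQ_l$. Outside the above event, the error is at most $C|\hat g-\hat G\alpha|$, and

$$(\hat g-\hat G\alpha)_j=\frac1{Nnd}\sum_k\bar Q_j(x_k)z_k+\frac1{Nnd}\sum_k\bar Q_j(x_k)(R-SP)(x_k).$$

The first term has second moment at most $\sigma^2M_f/(Nnd)$. By (3.4), the second has conditional variance at most $C(\Delta+Bd)^2/(Nnd)$. Its conditional mean is

$$\frac1{nd}\int\bar Q_j(R-P)f+\frac1{nd}\sum_iQ_j(t_i)\,\eta_i,\qquad \eta_i=\int_{J_i}(P-SP)f. \tag{4.5}$$

The first part of (4.5) is at most $M_f\Delta$ in modulus. By Lemma 1, the second is at most $CBd^s$. If $\chi=1$, the $\eta_i$ are independent and centred, so the second part has mean square at most $CB^2d^{2s}/n$. Adding these bounds gives (4.4). ∎

In the next two corollaries we take

$$q=0,\qquad M=2^m,\qquad m=\big\lfloor\tfrac13\log_2N\big\rfloor,\qquad d=1/M,\qquad\chi=1. \tag{4.6}$$

This is the Haar network of the size recommended by Hasiewicz, with one random threshold added in each bin. Only Assumptions 1–3 and the stated local conditions on $R$ are needed.

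**COROLLARY 1.** Let $p\ge1$. Suppose that $|R(x)-P(x)|\le L|x-x_0|^p$ near $x_0$, for some $L$ and some polynomial $P$ of degree at most $\ell$. Then the network (4.6) with $n=\max\big(n_0,\lceil MN^{-1/(2p+1)}\rceil\big)$ satisfies

$$E\big[R_N(x_0)-R(x_0)\big]^2=O\big(N^{-2p/(2p+1)}\big).$$

**COROLLARY 2.** Suppose that $R$ is a polynomial of degree at most $\ell$ near $x_0$. Then the network (4.6) with $n=\lceil h_0M\rceil$ has mean square error $O(1/N)$ at $x_0$, for every sufficiently small fixed $h_0>0$.

**PROOF.** Since $d^3\le8/N$, we have $d^2/n\le8/(Nnd)=8/(Nh)$. The bound (4.4) is thus $O(\Delta^2+1/(Nh))$. In Corollary 1, $h\asymp N^{-1/(2p+1)}$ and $\Delta=O(h^p)$. In Corollary 2, $h\to h_0$ and $\Delta=0$ for large $N$. ∎

The thresholds and trained weights of (4.6) do not depend on $p$. Only the output layer does.

*Remark 2.* For $q=0$, $\ell=0$, $n=1$ and $d=1/M=2^{-m}$, formula (4.3) is the Haar estimate. Then $B=0$, and for $p\le1$ the bound (4.4) becomes $C(2^{-2pm}+2^m/N)$. This is the known density-free form of Hasiewicz's theorem.

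*Remark 3.* Theorem 1 holds for the system (2.3), with $\bar R$ in place of $R$ and with $M_R$ a bound for $|\bar R|$. The constant then also depends on $\operatorname{var}\xi_1$ and $\sum|\lambda_j|$. Only the noise term needs checking. For each lag $l\ge1$,

$$\sum_k\bar Q_j(x_k)\xi_{k-l}=\sum_k\big(\bar Q_j(x_k)-E\bar Q_j(x_1)\big)\xi_{k-l}+E\bar Q_j(x_1)\sum_k\xi_{k-l}.$$

Each sum on the right has orthogonal terms. The $L^2$ norm of the left side is therefore at most $2(NM_fnd\operatorname{var}\xi_1)^{1/2}$. Minkowski's inequality over $l$ shows that the extra noise adds at most $C/(Nnd)$ to (4.4).

## 5. EFFICIENCY ANALYSIS

Bound (4.4) offers two ways of reducing the error caused by the unknown density. Narrow modules decrease $d^{2s}$ at the cost of discarding data. Random thresholds make the errors of different modules cancel. The following theorem shows that, up to constants, nothing else can be gained.

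**THEOREM 2.** Let $p>0$, $q\ge0$, $\beta=p/(2p+1)$ and $s=q+1$. For all $N,K\ge1$,

$$e_{\rm det}(N,K)\asymp N^{-\beta}+K^{-p}+(NK)^{-1/(2+1/p+1/s)}, \tag{5.1}$$

$$e_{\rm ran}(N,K)\asymp N^{-\beta}+K^{-p}+\big(KN^{2s/(2s+1)}\big)^{-\beta}. \tag{5.2}$$

For each fixed $\nu>0$ and all $K=2^m\ge N^\nu$,

$$e_{\rm Haar}(N,K)\asymp N^{-\beta}+K^{-p}+K^{-s}. \tag{5.3}$$

The upper bounds are attained by estimates using only the weights (4.1).

The lower bounds hold already for i.i.d. $N(0,\sigma^2)$ noise, and they hold in probability. That is, for every network of the given type there are $R\in\mathcal R_p$, $f\in\mathcal F_q$ and $x_0$ such that, with probability at least $c$, the error is at least $c$ times the right-hand side.

**PROOF.** *Upper bounds.* For bounded $K$ the zero estimate suffices. Otherwise let $M$ be the largest power of two not exceeding $K/(r+2)$; we may assume $M\ge n_0$.

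Take $\ell=\lceil p\rceil-1$, and let $P$ be the Taylor polynomial of $R$ at $x_0$. Then $\Delta\le L_R(n/M)^p$. Also $|P|\le M_R+L_R$ on $[0,1)$, so $B\le C$ by equivalence of norms on polynomials.

Put $N'=NMd$. If $N'\ge1$, choose

$$n=\max\big(n_0,\lceil M(N')^{-1/(2p+1)}\rceil\big)\le M.$$

The first two terms of (4.4) are then at most

$$C\big(K^{-2p}+(N')^{-2\beta}\big). \tag{5.4}$$

If $N'<1$, the whole mean square error is bounded by (5.4) for any $n$, because of clipping. It remains to choose $d$ and $\chi$.

For (5.3), take $\chi=0$ and $d=1/M$. All thresholds lie on the Haar grid, since $rM$ is a power of two not exceeding $K$. Here $N'=N$ and $d^{2s}\le CK^{-2s}$.

For (5.1), let $\varepsilon$ be its third term, and take $\chi=0$ and $d=\min(1/M,\varepsilon^{1/s})$. Then $d^{2s}\le\varepsilon^2$, and

$$N'\ge c\min\big(N,NK\varepsilon^{1/s}\big)=c\min\big(N,\varepsilon^{-1/\beta}\big).$$

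For (5.2), take $\chi=1$ and $d=\min(1/M,N^{-1/(2s+1)})$. Then $d^{2s}\le1/(Nd)$, so the third term of (4.4) is absorbed by the second. Moreover,

$$N'\ge c\min\big(N,KN^{2s/(2s+1)}\big).$$

*Lower bounds.* It suffices to treat the largest of the three terms in each formula. The terms $N^{-\beta}$ and $K^{-p}$ are treated in Appendix A, and the third terms in Appendix B. ∎

The third terms come from a confounding effect. If $R$ is increasing, raising it slightly on a cell changes the outputs in almost the same way as moving input mass to the right inside that cell. With deterministic thresholds, the density can be tailored to the cells. With random thresholds it cannot, so Appendix B uses a density with random fluctuations on all dyadic scales down to $N^{-1/(2s+1)}$. Each cell then carries information worth at most order $N^{2s/(2s+1)}$ measurements.

## 6. COMPLEXITY SELECTION

Comparing each term of Theorem 2 with $N^{-\beta}$ gives the smallest networks that attain the optimum rate.

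**COROLLARY 3.** Let $K=K(N)$ and $\mu=\min(p,q+1)$. Then

$$e_{\rm det}(N,K)=O(N^{-\beta})\iff\liminf_{N\to\infty} K/N^{\beta/\mu}>0,$$

$$e_{\rm ran}(N,K)=O(N^{-\beta})\iff\liminf_{N\to\infty} K/N^{1/(2\mu+1)}>0 .$$

Random thresholds thus reduce the order of the required size exactly when $p>q+1$. By (5.3), the Haar grid attains the deterministic minimum size. When $p>q+1$ and the size is below that minimum, narrow modules can do better than the Haar grid, as the next corollary shows.

**COROLLARY 4.** Let $p\ge1$, $q=0$ and $K=2^m\asymp N^{1/3}$. The minimax errors have the following orders.

| Thresholds | General $p$ | $p=2$ |
|---|---|---|
| Haar grid | $N^{-1/3}$ | $N^{-1/3}$ |
| Best deterministic | $N^{-4p/(9p+3)}$ | $N^{-8/21}$ |
| Best random | $N^{-p/(2p+1)}$ | $N^{-2/5}$ |

For rough densities, the saturation of the Haar network of this size is therefore real: no other training rule or output layer removes it.

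For smoother densities the position is different. By (5.3), for $p\ge1$ the Haar grid with $K\asymp N^{1/3}$ permits the optimum rate exactly when $q\ge(p-1)/(2p+1)$. In particular, when $q\ge1/2$, the original trained weights suffice for every $p\ge1$, and only the output layer has to be replaced.

## 7. CONCLUSIONS

We have determined the order of the best pointwise accuracy of perceptron networks as a function of the sample size, the network size and the two smoothness indices. For $p\ge1$, order $N^{1/3}$ perceptrons and one-pass training give the same rate as access to the exact inputs. Without smoothness of the density, no smaller order of size does so.

The results have the following limits.

1. Thresholds are fixed before training. Networks which move them in response to the data, or which accumulate powers of the exact inputs, are outside the lower bounds.
2. The guarantee for random thresholds is an average over the draw, for each system. By Markov's inequality it holds, with a larger constant, for most draws. By (5.1), a single draw cannot in general serve all densities at once.
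3. The output layer uses the smoothness index $p$, as the scale selection rule of Hasiewicz uses $\rho$.

## APPENDIX A. THE FIRST TWO LOWER BOUNDS

In both appendices the noise is i.i.d. $N(0,\sigma^2)$, with density $\varphi$. Fix a smooth function $\zeta$ supported in $(0,1)$, with $0\le\zeta\le1$ and $\zeta(1/2)=1$. In this appendix $f$ is uniform on $[0,1)$.

**The term $N^{-\beta}$.** This is the classical bound. Put $h=N^{-1/(2p+1)}$. For small $c$, the characteristics $0$ and $ch^p\zeta(x/h)$ belong to $\mathcal R_p$. The Kullback–Leibler divergence between the laws of the complete data is at most $c^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $1/2$ for small $c$. Under one of the two characteristics, the error at $h/2$ is then at least $cN^{-\beta}/2$ with probability at least $1/4$.

**The term $K^{-p}$.** At least half of the intervals $\big(j/(2K),(j+1)/(2K)\big)$, $0\le j<2K$, contain no threshold. Hence some fixed one contains no threshold with probability at least $1/2$.

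Take a smooth $\psi$ supported in $(0,1)$, with $\psi(1-u)=-\psi(u)$ and $\psi(1/4)=1$. For the chosen $j$, put

$$R_\pm(x)=\pm cK^{-p}\psi(2Kx-j).$$

For small $c$ both belong to $\mathcal R_p$. When the interval contains no threshold, reflection about its midpoint shows that the pairs $(I(x_k),y_k)$ have the same law under $R_+$ and $R_-$. Under one of them, the error at $(j+1/4)/(2K)$ is therefore at least $cK^{-p}$ with probability at least $1/4$.

## APPENDIX B. THE THIRD LOWER BOUND

### B1. Reductions

Let $\varepsilon\le1$ be the third term of (5.1), (5.2) or (5.3). We may assume that it exceeds both other terms.

This forces $p>s$. Indeed, each third term is non-increasing in $s$, and at $s=p$ it is a weighted geometric mean of $N^{-\beta}$ and $K^{-p}$. In particular $p>1$.

In (5.1) and (5.2) we now have $K^{-p}<\varepsilon\le N^{-1/5}$. So $K\ge N^\nu$ holds in these cases too, with $\nu=1/(5p)$. Fix an integer $\kappa\ge1/(2\nu)$. Then

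$$NK^{-2\kappa}\le1. \tag{B.1}$$

Add the thresholds $j/K$, which can only help the estimator. There are now at most $2K$ thresholds in $(0,1)$, and every cell in $[0,1)$ has length at most $1/K$.

Put $h=\varepsilon^{1/p}>1/K$. Among the $\lfloor1/h\rfloor$ intervals $[jh,(j+1)h)\subset[0,1)$, choose one with the least expected number of thresholds. Call it $W=[t_W,t_W+h)$. It depends only on the law of $T$. The number $Z$ of cells meeting $W$ satisfies

$$EZ\le1+\frac{2K}{\lfloor1/h\rfloor}\le5Kh. \tag{B.2}$$

Let $x_0$ be the midpoint of $W$, and put $\zeta_W(x)=\zeta((x-t_W)/h)$.

### B2. A Family of Systems

Define

$$R_\tau(x)=\gamma\big(x+\tau\zeta_W(x)\big),\qquad|\tau|\le\tau_0=c_1\varepsilon .$$

Since $\varepsilon=h^p$ and $p>1$, small constants $\gamma,c_1>0$ ensure that $R_\tau\in\mathcal R_p$ and $\gamma/2\le R_\tau'\le3\gamma/2$.

Let $d\in(0,1]$ be a scale, chosen later. Let $\mathcal D$ be the set of dyadic intervals $D=[t_D,t_D+|D|)\subset[0,1)$ with $|D|\ge d$. Fix non-negative, non-zero smooth functions $\psi_1,\dots,\psi_\kappa$, supported in disjoint closed subintervals of $(0,1)$ ordered from left to right. Put $\psi_{Di}(x)=\psi_i((x-t_D)/|D|)$. On $[0,1)$ define

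$$f_\theta=1+A\sum_{D\in\mathcal D}\sum_{i=1}^{\kappa}\theta_{Di}\,\psi_{Di}',\qquad A=c_2d^s,\quad|\theta_{Di}|\le1,$$

and let $f_\theta=0$ elsewhere.

This function integrates to one. The terms with $|D|=w$ have disjoint supports. They contribute at most $CA/w$ to the supremum norm and, if $q>0$, at most $CAw^{-s}$ to $[f_\theta]_q$. Summing over dyadic $w\ge d$ bounds both totals by $Cc_2$. Hence $f_\theta\in\mathcal F_q$ for a small constant $c_2$.

The family $(R_\tau,f_\theta)$ does not depend on the realized thresholds.

### B3. A Direction Carrying Little Information

Condition on the thresholds. Call a cell meeting $W$ *wide* if it contains a member of $\mathcal D$, and *narrow* otherwise. Every cell $I\subset[0,1)$ contains a dyadic interval longer than $|I|/4$, so narrow cells have length less than $4d$. In each wide cell choose a longest dyadic subinterval $D(I)$. Then $D(I)\in\mathcal D$ and $|D(I)|>|I|/4$.

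One observation has the density

$$\mathsf p(I,y)=\int_I\varphi\big(y-R_\tau(x)\big)f_\theta(x)\,\mathrm dx .$$

**LEMMA B.** For each wide cell there are functions $v_{Ii}(\tau,\theta)$, $i=1,\dots,\kappa$, with the following properties.

(a) They are smooth in $\tau$ and affine in $\theta$. They depend on $\theta$ only through the restriction of $f_\theta$ to $I$.

(b) $|v_{Ii}|+|\partial v_{Ii}/\partial\theta_{D(I)i}|\le C/A$.

(c) For the directional derivative

$$\mathcal V=\frac{\partial}{\partial\tau}+\sum_{I\text{ wide}}\sum_{i}v_{Ii}\frac{\partial}{\partial\theta_{D(I)i}},$$

the Fisher information of the sample satisfies

$$\mathcal I:=N\sum_I\int\frac{(\mathcal V\mathsf p)^2}{\mathsf p}\,\mathrm dy\le C\,(NdZ'+1), \tag{B.3}$$

where $Z'\le Z$ is the number of narrow cells.

The constants do not increase when $c_1$ is decreased.

**PROOF.** For a smooth function $g$ put $\Lambda_I(g)=\mathcal V\int_Ig(R_\tau)f_\theta$. On a wide cell with $D=D(I)$, integration by parts gives

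$$\Lambda_I(g)=\gamma\int_Ig'(R_\tau)\,\zeta_Wf_\theta-A\sum_iv_{Ii}\int_Dg'(R_\tau)\,R_\tau'\,\psi_{Di}. \tag{B.4}$$

On a narrow cell only the first term is present. On cells not meeting $W$, $\Lambda_I=0$.

We choose the $v_{Ii}$ so that (B.4) vanishes for all polynomials $g$ of degree at most $\kappa$. Put

$$\varrho(x)=\frac{R_\tau(x)-R_\tau(t_D)}{\gamma|D|}.$$

On $I$ we have $|\varrho|\le6$ and $1/2\le|D|\varrho'\le3/2$. The requirement is the linear system

$$\sum_{i=1}^{\kappa}Av_{Ii}\int_D\varrho^j\varrho'\,\psi_{Di}=\frac1{|D|}\int_I\varrho^j\zeta_Wf_\theta,\qquad j=0,\dots,\kappa-1. \tag{B.5}$$

The matrix of this system in the unknowns $Av_{Ii}$ has bounded entries. By multilinearity and Vandermonde's formula, its determinant equals

$$\int_{D^\kappa}\prod_{i<l}\big(\varrho(u_l)-\varrho(u_i)\big)\prod_i\varrho'(u_i)\psi_{Di}(u_i)\,\mathrm du_1\cdots\mathrm du_\kappa .$$

The supports of the $\psi_i$ are ordered and separated, so the determinant is at least a positive constant. The inverse matrix is therefore bounded. The right side of (B.5) is bounded, and its derivative in $\theta_{Di}$ is at most $CA/|D|\le C$ in modulus. This proves (a) and (b).

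By (B.4) and (b), every cell satisfies

$$|\Lambda_I(g)|\le C|I|\sup_{R_\tau(I)}|g'|.$$

On a wide cell we may first subtract from $g$ its Taylor polynomial of degree $\kappa$ at a point of $R_\tau(I)$. This gives

$$|\Lambda_I(g)|\le C|I|^{\kappa+1}\sup_{R_\tau(I)}|g^{(\kappa+1)}| .$$

Apply these bounds to $g(t)=\varphi(y-t)$, for which $\Lambda_I(g)=\mathcal V\mathsf p(I,y)$. We have $\mathsf p(I,y)\ge\delta|I|\min_{|t|\le M_R}\varphi(y-t)$, and for each $j$,

$$\int\frac{\max_{|t|\le M_R}|\varphi^{(j)}(y-t)|^2}{\min_{|t|\le M_R}\varphi(y-t)}\,\mathrm dy<\infty .$$

Consequently,

$$\mathcal I\le CN\Big(\sum_{I\text{ narrow}}|I|+\sum_{I\text{ wide}}|I|^{2\kappa+1}\Big)\le C\big(NdZ'+NK^{-2\kappa}\big).$$

Now (B.1) gives (c). ∎

### B4. The Information Inequality

Let $\hat\tau$ be $\hat R(x_0)/\gamma-x_0$, clipped to $[-\tau_0,\tau_0]$. Then

$$|\hat\tau-\tau|\le\min\big(2\tau_0,\ |\hat R(x_0)-R_\tau(x_0)|/\gamma\big). \tag{B.6}$$

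Let $\pi_0$ be the density proportional to $(1-t^2)^2$ on $[-1,1]$. It vanishes at the endpoints, and $\int(\pi_0')^2/\pi_0<\infty$. Give $\tau/\tau_0$ and all the $\theta_{Di}$ independent priors $\pi_0$. Let $\pi$ be the joint density of $\omega=(\tau,\theta)$.

Let $V$ be the vector field of $\mathcal V$, and let $\mathcal L$ be the likelihood of the sample. For each value of the data, integration by parts gives

$$\int(\hat\tau-\tau)\operatorname{div}(\pi\mathcal LV)\,\mathrm d\omega=\int\pi\mathcal L\,\mathrm d\omega .$$

Integrate over the data and apply the Cauchy–Schwarz inequality. Given $\omega$, the score $\mathcal V\ln\mathcal L$ has mean zero and variance $\mathcal I$. We obtain, for fixed thresholds, the van Trees inequality

$$E(\hat\tau-\tau)^2\ge\Big(E\Big[\frac{\operatorname{div}(\pi V)}{\pi}\Big]^2+E\,\mathcal I\Big)^{-1}. \tag{B.7}$$

The same argument applies to a family indexed by $\tau$ alone. The first term in the parentheses is then $C/\tau_0^2$.

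### B5. Deterministic Thresholds and the Haar Grid

Take $d=\varepsilon^{1/s}$, so that $A=c_2\varepsilon$. Solve the linear differential equations

$$\frac{\mathrm d\theta_{D(I)i}}{\mathrm d\tau}=v_{Ii}(\tau,\theta),\qquad\theta(0)=0,$$

keeping the other coordinates at zero. By Lemma B(b), the solution stays in the cube $|\theta_{Di}|\le1$ for $|\tau|\le c_1\varepsilon$, provided that $c_1$ is small enough. The one-parameter family $(R_\tau,f_{\theta(\tau)})$ has Fisher information $\mathcal I$.

For (5.1), bounds (B.2) and (B.3) give

$$\mathcal I\le C(NKhd+1)=C\big(NK\varepsilon^{1/p+1/s}+1\big)\le C\varepsilon^{-2}.$$

For (5.3), we have $d=1/K$, so there are no narrow cells and $\mathcal I\le C$. In both cases the one-parameter form of (B.7) yields

$$E(\hat\tau-\tau)^2\ge c\,\varepsilon^2. \tag{B.8}$$

### B6. Random Thresholds

Take $d=N^{-1/(2s+1)}$, so that $A^{-2}\le CNd$. Use the full prior $\pi$, which is independent of $T$. For fixed $T$,

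$$\frac{\operatorname{div}(\pi V)}{\pi}=\frac{\partial\ln\pi}{\partial\tau}+\sum_{I\text{ wide}}X_I,\qquad X_I=\sum_i\Big(\frac{\partial v_{Ii}}{\partial\theta_{D(I)i}}+v_{Ii}\,\frac{\pi_0'}{\pi_0}(\theta_{D(I)i})\Big).$$

Condition on $\tau$ and on the coefficients of all intervals other than the chosen $D(I)$. For $I'\ne I$, the interval $D(I')$ is disjoint from $I$. By Lemma B(a), $X_I$ is then a function of the coefficients of $D(I)$ alone. The $X_I$ are therefore conditionally independent, and integration by parts shows that they have conditional mean zero.

By Lemma B(b), $EX_I^2\le CA^{-2}$. Hence

$$E\Big[\frac{\operatorname{div}(\pi V)}{\pi}\Big]^2\le C\big(\varepsilon^{-2}+NdZ\big).$$

Together with (B.3) and (B.7), this gives

$$E\big[(\hat\tau-\tau)^2\mid T\big]\ge\frac{c}{\varepsilon^{-2}+NdZ}.$$

By (B.2) and the definition of $\varepsilon$ in (5.2),

$$Nd\,EZ\le5KN^{2s/(2s+1)}h=5\varepsilon^{-1/\beta+1/p}=5\varepsilon^{-2}.$$

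Jensen's inequality now yields (B.8) for random thresholds as well.

### B7. Completion of the Proof

In all three cases (B.8) holds, while $|\hat\tau-\tau|\le2c_1\varepsilon$. Hence $|\hat\tau-\tau|\ge c\varepsilon$ with probability at least $c$, for a smaller constant $c$. This probability is an average over the prior, so the same is true for at least one system in the family. By (B.6), that system satisfies

$$\Pr\big\{|\hat R(x_0)-R(x_0)|\ge\gamma c\,\varepsilon\big\}\ge c .$$

This proves the remaining lower bounds of Theorem 2. ∎
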